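# Upper and lower GMRES bounds from the eigenvalues of shift-splitting preconditioned saddle-point matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inclusion regions for the eigenvalues of shift-splitting preconditioned singular saddle-point matrices were obtained in (J. Inequal. Appl. 2016:256, 2016) as evidence that the preconditioner is efficient. We ask how much such results, however far they are refined, can say about GMRES. In the norm defined by the two shifts, we prove an explicit bound on the $k$th relative residual that involves only the nonzero eigenvalues $\lambda_j$, counted with multiplicity. For every prescribed real spectrum in $(0,1)$, we construct saddle-point problems that attain this bound up to a factor $O(\log 2k)$. Over all problems with $\sum_j|1/\lambda_j-1|\le D$, the worst relative residual is at least of order $1/\log 2k$ for $k\le D$. For $k>D$ it follows Kapteyn's bound for the Bessel function $J_k(D)$, up to the same factor. An inclusion region alone guarantees no dimension-independent reduction of the residual. Three closed-form examples show, among other things, that the constant in the upper bound and the order of the logarithmic factor are optimal.

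**MSC:** 65F10; 65F08; 30E05

**Keywords:** singular nonsymmetric saddle-point matrix; shift-splitting preconditioner; eigenvalue; GMRES; lower bound

## 1 Introduction

We are concerned with the consistent linear system

$$\mathcal A\mathbf x\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\mathbf x=\mathbf b, \tag{1.1}$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $r$. Systems of this form come from incompressible flow and constrained optimization, among other sources [2]. The matrix $\mathcal A$ is singular exactly when $r<m$. We allow any $m\ge r$.

For $\alpha,\beta>0$, the shift-splitting preconditioner is

$$\mathcal P_{SS}=\Omega+\mathcal A,\qquad \Omega=\operatorname{diag}(\alpha I_n,\beta I_m). \tag{1.2}$$

It originates in [3] and was adapted to saddle-point problems in [4, 5]. Shi, Shen and Yao [1] showed that the $N=n+r$ nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ lie in the disc

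$$\mathbb D=\{\lambda:|\lambda-\tfrac12|<\tfrac12\}.$$

They also bounded the real parts, and showed that the nonreal eigenvalues satisfy $|\lambda-1|^2\le\alpha/(\alpha+\eta_n)$, where $\eta_n$ is the smallest eigenvalue of $A$. Related spectral estimates appear in [6–8].

Such estimates are meant to predict the convergence of Krylov methods. For general matrices they cannot do so, since any nonincreasing GMRES curve is compatible with any nonzero eigenvalues [9]. The usual GMRES bounds therefore need further information, such as an eigenvector condition number, the field of values or pseudospectra [10], singular values [11, 12], or the growth of the resolvent [13].

The matrices considered here are special, because $I-2\mathcal P_{SS}^{-1}\mathcal A$ is a contraction in the norm $\|\Omega^{1/2}\cdot\|$. For a contraction with known eigenvalues, the best bound on the norm of a given polynomial is the value of an interpolation problem [14–17]. This description is implicit, and GMRES requires a further minimization over the polynomial. The explicit evaluations known to us concern a Jordan block [18].

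In this paper we carry out that minimization, up to a logarithmic factor, for every real spectrum. Let $\Lambda=(\lambda_1,\dots,\lambda_N)$. Let $W_k(\Lambda)$ be the worst $k$th relative GMRES residual, in the above norm, over all problems (1.1) whose preconditioned matrix has the nonzero eigenvalues $\Lambda$. Put

$$\Phi(z)=\max_\pm\big|z\pm\sqrt{z^2+1}\big|,\qquad E_k(\Lambda)=\inf_{y>0}\frac1{\Phi(y)^k}\prod_{j=1}^N\Phi\Big(y\,\frac{1-\lambda_j}{\lambda_j}\Big). \tag{1.3}$$

Our main result is that, for $1\le k<N$ and an absolute constant $C$,

$$\frac{E_k(\Lambda)}{C\log 2k}\le W_k(\Lambda)\le2E_k(\Lambda). \tag{1.4}$$

The upper bound holds for all spectra and is proved in Section 2. The lower bound holds for all real spectra in $(0,1)$ and is proved in Section 3, together with its consequences for iteration counts and inclusion regions. Section 4 contains three examples, and Section 5 concludes.

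## 2 An upper bound for GMRES applied to $\mathcal P_{SS}^{-1}\mathcal A$

We begin with notation. The norm $\|\cdot\|$ is Euclidean, and $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite. By $\Pi_k$ we denote the complex polynomials of degree at most $k$. We have

$$1\le\Phi(z)\le\Phi(|z|)\le e^{|z|},\qquad \log\Phi(x)=\operatorname{arsinh}x\quad(x\ge0). \tag{2.1}$$

The matrix $\Omega^{-1/2}\mathcal A\Omega^{-1/2}$ and its transpose have the same null space $\{0\}\times\operatorname{null}(B^T)$. Let $M$ be its restriction to the orthogonal complement $\mathcal H$ of this null space. Then $\dim\mathcal H=N$, the matrix $M$ is invertible, and $M+M^T\succeq0$. Put

$$X=M^{-1},\qquad T=(I+M)^{-1}M=(I+X)^{-1}.$$

Then $T$ is the restriction of $\Omega^{1/2}\mathcal P_{SS}^{-1}\mathcal A\Omega^{-1/2}$ to $\mathcal H$, and

$$X+X^T\succeq0,\qquad\|I-2T\|\le1. \tag{2.2}$$

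The eigenvalues of $T$ are the $\lambda_j$, and those of $X$ are $z_j=1/\lambda_j-1$.

For an iterate $\mathbf x_k$, let $r_k=\Omega^{1/2}\mathcal P_{SS}^{-1}(\mathbf b-\mathcal A\mathbf x_k)$. Consistency gives $r_0\in\mathcal H$, and every vector of $\mathcal H$ occurs as $r_0$ for some consistent $\mathbf b$. By GMRES we mean the unrestarted method in exact arithmetic, for which

$$\|r_k\|=\min\{\|p(T)r_0\|:p\in\Pi_k,\ p(0)=1\}. \tag{2.3}$$

For $\alpha=\beta$ this is ordinary left-preconditioned GMRES. In general, the relative residuals of the ordinary method differ from these by a factor of at most $\max(\alpha/\beta,\beta/\alpha)^{1/2}$.

We call a list $\Lambda$ *admissible* if it lies in $\mathbb D$ and is closed under conjugation, counting multiplicities. For fixed $\alpha,\beta$, the number $W_k(\Lambda)$ is the supremum of $\|r_k\|/\|r_0\|$ over all problems (1.1) for which $T$ has the eigenvalues $\Lambda$.

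For $L>0$, let $d\omega(t)=dt/(\pi\sqrt{L^2-t^2})$ on $[-L,L]$. We use the classical formula [19]

$$\int\log|z-it|\,d\omega(t)=\log\frac L2+\log\Phi(z/L),\qquad z\in\mathbb C. \tag{2.4}$$

We also use the principal root $\varrho(z)=\sqrt{z^2+L^2}$ for $\operatorname{Re}z<0$, extended continuously to the imaginary axis. It satisfies $\operatorname{Re}\varrho\ge0$ and $\varrho(z)=-z+O(1/z)$, and

$$\varrho(it)=\begin{cases}\sqrt{L^2-t^2},&|t|\le L,\\-i\operatorname{sgn}(t)\sqrt{t^2-L^2},&|t|>L.\end{cases} \tag{2.5}$$

The following lemma takes the place of an eigenvector condition number.

**Lemma 2.1** *Let $X$ be a real matrix with $X+X^T\succeq0$, and let $u,w$ be real unit vectors. If $h(z)=w^T(X-zI)^{-1}u$ is not identically zero, then for every $L>0$,*

$$\int\log|h(it)|\,d\omega(t)\le\log\frac4L.$$

*Proof* Replacing $X$ by $X+\delta I$ translates the zeros and poles of $h$. By (2.4), the integral is continuous in $\delta$. We may thus assume $X+X^T\succ0$. For $\operatorname{Re}z\le0$, put

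$$g(z)=u^T(X-zI)^{-1}u,\qquad Y(z)=\big(X-zI+\varrho(z)uu^T\big)^{-1}.$$

Both matrices being inverted have positive definite Hermitian part, and $\operatorname{Re}g>0$. The Sherman–Morrison formula gives $w^TYu=h/(1+\varrho g)$. With $v=Y^*w$ we have

$$\operatorname{Re}(w^TYw)=\operatorname{Re}(v^*Y^{-1}v)\ge(\operatorname{Re}\varrho)\,|w^TYu|^2\ge0.$$

At infinity, $w^TYw=-\mu_0/z+O(z^{-2})$, where $\mu_0=w^T(I+uu^T)^{-1}w\le1$. Cauchy's theorem on large left half-discs gives $\int_{\mathbb R}\operatorname{Re}(w^TY(it)w)\,dt=\pi\mu_0$. Keeping only the part $|t|\le L$, we obtain

$$\int\Big|\frac{\varrho h}{1+\varrho g}\Big|^2d\omega\le1,$$

where all functions are evaluated at $it$. By (2.4), $\int\log\varrho\,d\omega=\log(L/2)$. Hence Jensen's inequality yields

$$\int\log|h|\,d\omega\le\int\log|1+\varrho g|\,d\omega-\log\frac L2. \tag{2.6}$$

Since $\operatorname{Re}\varrho\ge0$ and $\operatorname{Re}g>0$, the product $\varrho g$ is never a negative number. So the principal logarithm $\psi=\log((1+\varrho g)/2)$ is analytic in the left half-plane and continuous up to the axis. It is $O(1/z)$ at infinity. Cauchy's theorem gives

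$$\int_{\mathbb R}\frac{\psi(it)}{\varrho(it)}\,dt=0,$$

the singularities at $t=\pm L$ being integrable.

For $t>L$, formula (2.5) gives $\operatorname{Im}(\varrho g)<0$. Hence $\operatorname{Im}\psi<0$ and $\operatorname{Re}(\psi/\varrho)>0$. By symmetry, the last inequality also holds for $t<-L$. It follows that $\int\operatorname{Re}\psi\,d\omega\le0$, that is, $\int\log|1+\varrho g|\,d\omega\le\log2$. Inserting this in (2.6) proves the lemma. □

**Theorem 2.1** *Let $A$ be symmetric positive definite, let (1.1) be consistent, and let $\alpha,\beta>0$. If $\Lambda$ lists the nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ with algebraic multiplicities, then the residuals (2.3) satisfy*

$$\|r_k\|\le2E_k(\Lambda)\,\|r_0\|,\qquad k\ge1.$$

*Proof* We may assume $\|r_0\|=1$ and $\rho=\|r_k\|>0$. Put $u=r_0$ and $w=r_k/\rho$. The optimality conditions for (2.3) give $w^Tu=\rho$ and $w^TT^ju=0$ for $1\le j\le k$. Near $z=-1$,

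$$(X-zI)^{-1}=\sum_{j\ge0}(z+1)^jT^{j+1}.$$

Thus $h(z)=w^T(X-zI)^{-1}u$ vanishes to order at least $k$ at $-1$, while $h(z)\sim-\rho/z$ at infinity. Therefore

$$h(z)=-\rho\,\frac{(z+1)^kq(z)}{\prod_{j=1}^N(z-z_j)}$$

with $q$ monic of degree $N-k-1$.

Let $y>0$ and $L=1/y$. Apply (2.4) to each linear factor, and use $\Phi\ge1$ for the zeros of $q$. This gives

$$\int\log|h(it)|\,d\omega\ge\log\rho-\log\frac L2+k\log\Phi(y)-\sum_j\log\Phi(yz_j).$$

By Lemma 2.1, $\rho\le2\Phi(y)^{-k}\prod_j\Phi(yz_j)$. □

**Remark 2.1** The proof uses only (2.2). It therefore covers defective matrices, and also nonsymmetric $A$ with $A+A^T\succ0$.

## 3 Lower bounds for GMRES applied to $\mathcal P_{SS}^{-1}\mathcal A$

We first reduce the worst case to an interpolation problem. Let $\chi(\lambda)=\prod_j(\lambda-\lambda_j)$. Let $\mathcal R$ be the set of rational functions without poles in $\overline{\mathbb D}$, with the maximum norm $\|\cdot\|_\infty$ on $\overline{\mathbb D}$.

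The next lemma combines two classical ideas. One is Sarason's duality for the compressed shift [14]. The other is the tridiagonal form of a stable matrix with rank-one damping [20, 21].

**Lemma 3.1** *If $\Lambda$ is admissible and $1\le k<N$, then*

$$W_k(\Lambda)=\inf\{\|p+\chi g\|_\infty:\ p\in\Pi_k,\ p(0)=1,\ g\in\mathcal R\}. \tag{3.1}$$

*Proof* Call the right-hand side $V$. By (2.2) and von Neumann's inequality, $\|f(T)\|\le\|f\|_\infty$ for $f\in\mathcal R$. Since $\chi(T)=0$, we get $W_k(\Lambda)\le V$. For the converse we may assume $V>0$.

*Step 1: an extremal contraction.* We regard functions of $\lambda$ as functions of $\zeta=1-2\lambda$ on the unit disc. Let $\Theta$ be the Blaschke product with zeros $1-2\lambda_j$ and real coefficients.

Since $k<N$, the linear functional $p+\chi g\mapsto Vp(0)$ is well defined on $\Pi_k+\chi\mathcal R$. Here $p(0)$ is the value at $\lambda=0$. The functional has norm at most one. By the Hahn–Banach theorem it is given by a measure on the unit circle of total variation at most one.

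This measure annihilates $\Theta\zeta^j$ for all $j\ge0$. By the F. and M. Riesz theorem, it has a density $\overline\Theta\zeta F$ with respect to normalized arc length, where $F\in H^1$ and $\|F\|_1\le1$. Averaging $F(\zeta)$ with $\overline{F(\bar\zeta)}$, we may assume that $F$ has real coefficients. Inner-outer factorization then gives $F=F_1F_2$, where $F_1,F_2\in H^2$ have real coefficients and norms at most one.

Let $P$ be the orthogonal projection of $L^2$ onto $\mathcal K=H^2\ominus\Theta H^2$, and let $S_\Theta f=P(\zeta f)$ for $f\in\mathcal K$. It is classical that $\dim\mathcal K=N$, that $S_\Theta$ has the eigenvalues $1-2\lambda_j$, and that $I-S_\Theta^*S_\Theta$ is positive semidefinite of rank one. Put

$$T_0=\tfrac12(I-S_\Theta),\qquad u=PF_1,\qquad w=P(\Theta\overline{\zeta F_2}).$$

The function $\Theta\overline{\zeta F_2}$ is orthogonal to $\Theta H^2$. Hence, for $p\in\Pi_k$,

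$$Vp(0)=\langle pF_1,\Theta\overline{\zeta F_2}\rangle=\langle P(pF_1),w\rangle=\langle p(T_0)u,w\rangle.$$

Consequently

$$\|u\|\le1,\qquad\|p(T_0)u\|\ge V\quad\text{whenever }p\in\Pi_k,\ p(0)=1. \tag{3.2}$$

In an orthonormal basis of functions with real coefficients, $S_\Theta$ and $u$ are real.

*Step 2: tridiagonal form.* Let $M_0=(I-S_\Theta)(I+S_\Theta)^{-1}$, so that $T_0=(I+M_0)^{-1}M_0$. Since

$$M_0+M_0^T=2(I+S_\Theta)^{-T}(I-S_\Theta^TS_\Theta)(I+S_\Theta)^{-1},$$

we have $M_0=a_0ee^T+S$ with $a_0>0$, $\|e\|=1$ and $S^T=-S$.

The eigenvalues $1/z_j$ of $M_0$ have positive real parts. So $e$ is cyclic for $S$, because $M_0$ acts as a skew-symmetric matrix on the orthogonal complement of the Krylov space. In the Arnoldi basis, $M_0$ is therefore the tridiagonal matrix $J(a)$ with diagonal $(a_0,0,\dots,0)$, subdiagonal $a_1,\dots,a_{N-1}>0$, and superdiagonal $-a_1,\dots,-a_{N-1}$.

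*Step 3: a definite leading block.* In this basis, let $D_j(z)$ be the trailing principal minor of order $N-j$ of $zI+S$, with $D_N=1$. Then

$$\det(zI+J(a))=D_0+a_0D_1,\qquad D_{j-1}=zD_j+a_j^2D_{j+1}.$$

The $D_j$ are monic and alternate in parity. These identities recover $a_0,a_1,\dots$ successively as smooth functions of the $N$ nonleading coefficients of the characteristic polynomial. Thus the map from $a$ to those coefficients has an invertible derivative.

By the implicit function theorem, for small $\varepsilon>0$ there are parameters $a(\varepsilon)\to a$ such that

$$M_\varepsilon=J(a(\varepsilon))+\varepsilon\operatorname{diag}(1,0,1,0,\dots)$$

has the same characteristic polynomial as $M_0$. Listing the odd indices first gives

$$M_\varepsilon=\begin{bmatrix}A_\varepsilon&B_\varepsilon^T\\-B_\varepsilon&0\end{bmatrix},\qquad A_\varepsilon=\varepsilon I+a_0(\varepsilon)e_1e_1^T\succ0,$$

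where $B_\varepsilon$ is bidiagonal of full row rank. Take $A=\alpha A_\varepsilon$ and $B=\sqrt{\alpha\beta}\,B_\varepsilon$, with any number of zero rows appended to $B$. The nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ are then exactly $\Lambda$.

Choose $r_0=u$. The vectors $T_0u,\dots,T_0^ku$ are independent, by (3.2) and the invertibility of $T_0$. Hence the least squares residual (2.3) is continuous at $\varepsilon=0$. Letting $\varepsilon\to0$ gives $W_k(\Lambda)\ge V$. □

For real spectra we use the variable $z=1/\lambda-1$. We write $d_j=z_j>0$, and correspondingly $W_k(d)$ and $E_k(d)$. In this variable, a residual polynomial is a rational function $p$ with $p(\infty)=1$ whose only possible pole is at $-1$, of order at most $k$.

We call a rational function $f$ *feasible* for $d$ if it is bounded on $\operatorname{Re}z\ge0$ and agrees with such a $p$ at the points $d_j$, counting multiplicities. By Lemma 3.1, $W_k(d)$ is the infimum of $\|f\|_\infty$ over the feasible $f$, the norm now being taken on the right half-plane.

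**Lemma 3.2** *For lists of more than $k$ positive numbers, deleting entries does not increase $W_k$, and decreasing one entry multiplies $W_k$ by at most $3$.*

*Proof* Deleting entries removes interpolation conditions. Now let $d_1$ be replaced by $d_1'\in(0,d_1)$, and let $f$ be feasible for $d$, with associated $p$. Put

$$\tilde f(z)=f(z)+(d_1-d_1')\frac{f(z)-f(d_1)}{z-d_1},$$

and define $\tilde p$ from $p$ in the same way. Then $\tilde p$ is again a residual polynomial, and

$$\tilde f-\tilde p=(f-p)\frac{z-d_1'}{z-d_1}.$$

So $\tilde f$ is feasible for the new list. On the imaginary axis $|z-d_1|\ge d_1$, whence $\|\tilde f\|_\infty\le3\|f\|_\infty$. □

We next construct a function for which the proof of Theorem 2.1 loses little. The interval $[-L,L]$ is chosen as in the Mhaskar–Rakhmanov–Saff method for weighted polynomials [19].

**Lemma 3.3** *Let $1\le k<N$, let $d_1,\dots,d_N>0$, and suppose $E=E_k(d)\le3/4$. There are $L\in(0,4k]$ and a nonnegative measure $\nu$ on $[-L,L]$, with even continuous density and mass $N-k$, such that*

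$$s(z)=E\,\frac{(z+1)^k}{\prod_j(z-d_j)}\exp\int\log(z-it)\,d\nu(t),\qquad\operatorname{Re}z\le0, \tag{3.3}$$

*satisfies $|s(it)|\le1$ and $|s'(it)|\le9k^2/L$ for all real $t$. Moreover, $|s(it)|$ has total variation at most $2$ on $[0,\infty)$.*

In (3.3) we take $\arg(z-it)\in[\pi/2,3\pi/2]$. Since the mass of $\nu$ is an integer, $s(\infty)=E$ and $s(\bar z)=\overline{s(z)}$. On the imaginary axis, $s$ is continuous and nonzero.

*Proof* Since $N>k$ and $E<1$, the infimum (1.3) is attained at some $y=1/L\in(0,\infty)$. From $3/4\ge\Phi(y)^{-k}\ge e^{-ky}$ we get $L\le4k$. Put

$$R_0=\sqrt{1+L^2},\quad c_0=\frac k{R_0},\qquad R_j=\sqrt{d_j^2+L^2},\quad c_j=\frac{d_j}{R_j}\quad(1\le j\le N),$$

$$Q(t)=\sum_j\frac{c_j}{d_j^2+t^2}-\frac{c_0}{1+t^2}.$$

Here and below, sums over $j$ run from $1$ to $N$. Differentiating the logarithm of the expression in (1.3) once and twice with respect to $\log y$, we find at the minimum

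$$\sum_jc_j=c_0\le k,\qquad Q(L)\ge0. \tag{3.4}$$

The first relation implies

$$(1+t^2)^2Q(t)=\sum_jc_j\Big(1-d_j^2+\frac{(1-d_j^2)^2}{d_j^2+t^2}\Big),$$

which is nonincreasing in $|t|$. Hence $Q\ge0$ on $[-L,L]$. On $(L,\infty)$, it changes sign at most once, from positive to negative.

Define $d\nu=\pi^{-1}\sqrt{L^2-t^2}\,Q(t)\,dt$. For $\operatorname{Re}z<0$, the semicircle integral is

$$\frac1\pi\int_{-L}^L\frac{\sqrt{L^2-t^2}}{z-it}\,dt=-\varrho(z)-z.$$

Partial fractions then give, for $a>0$,

$$\frac1\pi\int_{-L}^L\frac{\sqrt{L^2-t^2}}{(a^2+t^2)(z-it)}\,dt=\frac{z\sqrt{a^2+L^2}/a+\varrho(z)}{z^2-a^2}.$$

Therefore

$$\int\frac{d\nu(t)}{z-it}=\sum_j\frac{z+c_j\varrho}{z^2-d_j^2}-\frac{kz+c_0\varrho}{z^2-1}.$$

Letting $z\to-\infty$ and using (3.4) shows that $\nu$ has mass $N-k$. Since $z^2-d_j^2=\varrho^2-R_j^2$ and $z^2-1=\varrho^2-R_0^2$, logarithmic differentiation of (3.3) gives

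$$\frac{s'}s=\frac{c_0}{R_0-\varrho}+\sum_j\frac{c_j}{R_j+\varrho}. \tag{3.5}$$

The right-hand side is continuous up to the imaginary axis.

For $z=it$ with $|t|\le L$, the expression (3.5) is real, so $|s(it)|$ is constant there. By (2.4),

$$\int\log|s(it)|\,d\omega=\log E+k\log\Phi(y)-\sum_j\log\Phi(yd_j)=0.$$

Thus the constant is $1$. For $t>L$, formulas (2.5) and (3.5) give

$$\frac d{dt}\log|s(it)|=-\sqrt{t^2-L^2}\,Q(t),\qquad\frac d{dt}\arg s(it)=\frac k{1+t^2}+\sum_j\frac{d_j}{d_j^2+t^2}. \tag{3.6}$$

So $|s(it)|$ first decreases from $1$ and then possibly increases, with limit $E<1$. This proves the assertions on $|s|$.

Finally, on the axis we have $0\le\operatorname{Re}\varrho\le L$, so

$$\Big|\frac{c_0}{R_0-\varrho}\Big|\le c_0(R_0+L)\le2k,\qquad\Big|\frac{c_j}{R_j+\varrho}\Big|\le\frac{c_j}{R_j}. \tag{3.7}$$

Hence $|s'|\le2k+k/L\le9k^2/L$. □

The numbers $d_j$ may be spread over arbitrarily many scales. The next lemma shows that this costs only a logarithm of $k$.

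**Lemma 3.4** *In the setting of Lemma 3.3, there is a real function $v$ on $[2L,\infty)$, with $|v|\le1$ and total variation at most $4$, such that*

$$\int_{2L}^\infty|s(it)-v(t)|\,\frac{dt}t\le41+8\log2k.$$

*Proof* We have $s(0)=\pm1$. Put $v(t)=s(0)|s(it)|$ for $t\le1$ and $v(t)=|s(it)|$ for $t>1$. The bounds on $v$ follow from Lemma 3.3, and always $|s-v|\le2|s|\le2$. Define

$$\ell=\min\big(\{1\}\cup\{d_j:d_j>L\}\big),\qquad\Delta=\max(8k,d_1,\dots,d_N),\qquad\gamma(a)=\sum_{d_j\le a}c_j.$$

If $a\ge L$ and $t\ge2a$, then $\sqrt{t^2-L^2}\,Q(t)\ge\gamma(a)/(2t)-kt$. Integrating (3.6) gives

$$|s(it)|\le2(2a/t)^{\gamma(a)/2}\qquad(a\ge L,\ 2a\le t\le1/k). \tag{3.8}$$

The intervals $[\ell/k,2\ell]$, $[1/k,8k]$ and $[\Delta,k\Delta]$ have total logarithmic length $4\log2k$. They contribute at most $8\log2k$. Every other $t\ge2L$ lies in one of the following four ranges, some of which may be empty.

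(i) $2L\le t<\ell/k$. Write $s(it)=v(t)e^{i\vartheta(t)}$, where $\vartheta(t)=\int_0^t\operatorname{Re}(s'/s)(i\tau)\,d\tau\ge0$. By (3.4) and (3.7), the first term of (3.5) and the terms with $d_j>L$ together contribute at most $3kt/\ell$ to $\vartheta$. A term with $d_j\le L$ contributes at most $c_j$ on $[0,L]$. By (3.6), it contributes at most $d_j/L\le\sqrt2\,c_j$ on $[L,\infty)$. Hence $\vartheta(t)\le3\gamma(L)+3kt/\ell$. Using $|s-v|\le|s|\vartheta$ and (3.8) with $a=L$, we get

$$|s(it)-v(t)|\le6\gamma(L)(2L/t)^{\gamma(L)/2}+3kt/\ell.$$

This range contributes at most $12+3=15$.

(ii) $2\ell<t<1/k$. Here $\ell=d_j>L$ for some $j$, so $\gamma(\ell)\ge1/\sqrt2$. By (3.8), $|s-v|\le4(2\ell/t)^{1/4}$. The contribution is at most $16$.

(iii) $8k<t<\Delta$. Here $\Delta=d_j>2L$ for some $j$. By (3.4),

$$-t^2Q(t)=\sum_j\frac{c_jd_j^2}{d_j^2+t^2}-\frac{c_0}{1+t^2}\ge\frac1{2\sqrt2}-\frac1{64}>\frac13.$$

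Since $t\ge2L$, formula (3.6) gives $\frac d{dt}\log|s(it)|\ge1/(4t)$. Thus $|s(it)|\le(t/\Delta)^{1/4}$, and the contribution is at most $8$.

(iv) $t>k\Delta$. We have $k+\sum_jd_j=k+\sum_jc_jR_j\le2k\Delta$. Since $s(\infty)>0$, integrating the second formula of (3.6) from $t$ to $\infty$ gives $|s-v|\le2k\Delta/t$. The contribution is at most $2$.

Adding the contributions proves the lemma. □

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $\alpha,\beta>0$, all $\lambda_1,\dots,\lambda_N\in(0,1)$ and all $1\le k<N$,*

$$W_k(\Lambda)\ge\frac{E_k(\Lambda)}{C\log2k}.$$

*Proof* We first assume $E=E_k(d)\le3/4$, and take $L,\nu,s,v$ from Lemmas 3.3 and 3.4.

*Step 1: discretization of $\nu$.* For $1\le l\le N-k-1$, choose $t_l$ with $\nu([-L,t_l])=l$. Put

$$q(z)=\prod_l(z-it_l),\qquad G(z)=q(z)\exp\Big(-\int\log(z-it)\,d\nu(t)\Big).$$

We apply the exponential representation of Markov and Krein [22]. The function $\xi(t)=\nu([-L,t])-\#\{l:t_l\le t\}$ takes values in $[0,1]$, with $\xi(-L)=0$ and $\xi(L)=1$. Integration by parts gives, for $\operatorname{Im}\zeta>0$,

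$$iG(i\zeta)=\frac1{\zeta-L}\exp\Big(-\int_{-L}^L\frac{\xi(t)}{\zeta-t}\,dt\Big).$$

The argument of the right-hand side lies between $-\arg(\zeta-L)$ and $-\arg(\zeta+L)$, so its imaginary part is negative. It is also analytic off $[-L,L]$, real on the rest of the real line, and asymptotic to $1/\zeta$. By the Nevanlinna representation, there is a probability measure $\sigma$ on $[-L,L]$ with

$$G(z)=\int\frac{d\sigma(\tau)}{z-i\tau}. \tag{3.9}$$

*Step 2: a residue identity.* The product

$$h(z)=s(z)G(z)=E\,\frac{(z+1)^kq(z)}{\prod_j(z-d_j)}$$

is rational and asymptotic to $E/z$. Let $f$ be feasible, with associated $p$. The only poles of $ph$ are at the points $d_j$, and its residues sum to $E$. The function $fh$ has the same residues there. Integrating over large right half-discs gives

$$2\pi E\le\pi\|f\|_\infty+\lim_{R\to\infty}\Big|\int_{-R}^Rf(it)h(it)\,dt\Big|. \tag{3.10}$$

*Step 3: the part $|t|\le2L$.* The function $G=h/s$ is continuous up to the axis. We may therefore replace $G(it)$ by $G(it-\varepsilon)$ and let $\varepsilon\to0$. By (3.9), it suffices to bound

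$$\int_{-2L}^{2L}\frac{f(it)s(it)}{it-z_0}\,dt,\qquad z_0=\varepsilon+i\tau,$$

uniformly for $|\tau|\le L$ and $0<\varepsilon<L/2$.

Split $s(it)$ into $s(i\tau)$ and $s(it)-s(i\tau)$. By Cauchy's formula on the right half-disc of radius $2L$, the first part contributes at most $6\pi\|f\|_\infty$. By Lemma 3.3, the second contributes at most

$$2\|f\|_\infty\int_0^{3L}\min\Big(2,\frac{9k^2x}L\Big)\frac{dx}x=\Big(4+4\log\frac{27k^2}2\Big)\|f\|_\infty.$$

*Step 4: the part $|t|>2L$.* Here (3.9) gives $|G(it)-1/(it)|\le2L/t^2$. Replacing $G(it)$ by $1/(it)$ thus changes the integral by at most $2\|f\|_\infty$. By Lemma 3.4 and conjugate symmetry, replacing $s(it)$ by $v(|t|)$ then changes it by at most $(82+16\log2k)\|f\|_\infty$.

Cauchy's theorem on a right half-annulus gives, for every $R>2L$,

$$\Big|\int_{2L<|t|<R}f(it)\,\frac{dt}t\Big|\le2\pi\|f\|_\infty.$$

Since $|v|\le1$ and $v$ has variation at most $4$, integration by parts yields

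$$\Big|\int_{2L<|t|<R}f(it)v(|t|)\,\frac{dt}t\Big|\le10\pi\|f\|_\infty.$$

Inserting Steps 3 and 4 in (3.10), we get $E\le C_1\log(2k)\|f\|_\infty$ with an absolute constant $C_1$. By Lemma 3.1, this proves the theorem when $E_k(d)\le3/4$.

*Step 5: the case $E_k(d)>3/4$.* Extend (1.3) to lists $d$ with zero entries. Then $E_k$ is nondecreasing and continuous in each entry. At positive values, continuity follows from $\Phi(\kappa x)\le\kappa\Phi(x)$ for $\kappa\ge1$ and $x\ge0$. At zero, it follows by interchanging two infima.

Decrease $d_N$ continuously to zero, then $d_{N-1}$, and so on. Once fewer than $k$ entries are positive, $E_k=0$. So at some moment $E_k=1/2$, and the list has the form

$$(d_1,\dots,d_{l-1},d_l',0,\dots,0),\qquad0<d_l'\le d_l,\quad l\ge k.$$

If $l=k$, raise entry $k+1$ to a positive value below $d_{k+1}$, small enough that $E_k\le3/4$. Now discard the zeros.

The resulting list $d'$ has more than $k$ entries and satisfies $1/2\le E_k(d')\le3/4$. It arises from $d$ by deletions and at most two decreases. Lemma 3.2 and the case already treated give

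$$W_k(d)\ge\frac{W_k(d')}9\ge\frac1{18C_1\log2k}.$$

Since $E_k(d)\le1$, the theorem holds with $C=18C_1$. □

We now derive a bound that depends on a single number. For $D>0$, let $W_k[D]$ be the supremum of $W_k(\Lambda)$ over all admissible lists, real or not and of any length, with $\sum_j|1/\lambda_j-1|\le D$. Define

$$K_k(D)=\begin{cases}1,&k\le D,\\[1mm]\displaystyle\Big(\frac D{k+\sqrt{k^2-D^2}}\Big)^ke^{\sqrt{k^2-D^2}},&k>D.\end{cases}$$

For $k\ge D$, this is Kapteyn's majorant of the Bessel function $J_k(D)$ [23, Section 8.7].

**Theorem 3.2** *For all $\alpha,\beta,D>0$ and $k\ge1$,*

$$\frac{K_k(D)}{C\log2k}\le W_k[D]\le2K_k(D). \tag{3.11}$$

*Let $k(D,\epsilon)$ be the least $k$ with $W_k[D]\le\epsilon$. If $D\to\infty$, with $\log(1/\epsilon)=o(D)$ and $\log(1/\epsilon)/\log\log D\to\infty$, then*

$$k(D,\epsilon)=D+\Big(\frac12+o(1)\Big)D^{1/3}\Big(3\log\frac1\epsilon\Big)^{2/3}. \tag{3.12}$$

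*Proof* Elementary minimization gives $K_k(D)=\inf_{y>0}e^{Dy}\Phi(y)^{-k}$. The upper bound now follows from Theorem 2.1 and (2.1).

For the lower bound, take $N>k$ equal entries $d_j=D/N$. As $N\to\infty$, the function $\Phi(yD/N)^N\Phi(y)^{-k}$ increases to $e^{Dy}\Phi(y)^{-k}$, locally uniformly in $y\ge0$. Already for $N=k+1$ it tends to infinity with $y$. Hence the infima may all be taken over one compact interval, and $E_k(d)\to K_k(D)$. Theorem 3.1 gives the lower bound.

Finally, for $0<k-D=o(D)$,

$$-\log K_k(D)=\int_D^k\operatorname{arcosh}\frac tD\,dt=(1+o(1))\frac{(2(k-D))^{3/2}}{3\sqrt D}.$$

In this range, (3.11) shows that $\log W_k[D]$ and $\log K_k(D)$ differ by $O(\log\log D)$. Since $W_k[D]$ is nonincreasing in $k$, solving for $k$ gives (3.12). □

The last theorem shows that the multiplicities cannot be left out of the data.

**Theorem 3.3** *Fix $\alpha,\beta>0$, $k\ge1$ and $\lambda_*\in\mathbb D$. Let $\Lambda_1,\Lambda_2,\dots$ be admissible lists in which the multiplicity of $\lambda_*$ tends to infinity. Then $W_k(\Lambda_l)\to1$.*

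*Proof* Suppose not. By Lemma 3.1, along a subsequence there are functions $f_l=p_l+\chi_lg_l$ as in (3.1) with $\|f_l\|_\infty\le1-\delta$, for some $\delta>0$. By Montel's theorem, we may assume that $f_l\to f$ locally uniformly in $\mathbb D$.

The Taylor series of $f_l$ and $p_l$ at $\lambda_*$ agree to an order that tends to infinity. Hence $f=\lim p_l$ belongs to $\Pi_k$, and $f(0)=1$. But $|f|\le1-\delta$ on $\mathbb D$, and $0\in\partial\mathbb D$. This is a contradiction. □

**Remark 3.1**

(1) By Theorem 3.3, no nonempty conjugation-invariant inclusion region in $\mathbb D$ implies by itself a dimension-independent reduction of the residual. This is true even of a single real point close to $1$.

(2) For a real spectrum, $\sum_j|1/\lambda_j-1|=\operatorname{tr}X$. Let the columns of $Z$ be an orthonormal basis of $\operatorname{null}(B)$. The block formula for the inverse of a saddle-point matrix [2] gives

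$$\operatorname{tr}X=\alpha\operatorname{tr}\big((Z^TAZ)^{-1}\big)+\beta\operatorname{tr}\big((BA^{-1}B^T)^\dagger\big).$$

(3) The problems constructed in Lemma 3.1 have $n=\lceil N/2\rceil$ and $r=\lfloor N/2\rfloor$. For odd $N$, appending one zero row gives $r<m=n$, which meets all the assumptions of [1]. For even $N$, the singular versions have $m>n$. Odd $N$ suffices for Theorem 3.2.

## 4 Examples

The three examples of this section are computed in closed form. The first two concern the factors in (1.4).

**Example 4.1** The constant $2$ in Theorem 2.1 cannot be lowered. Take $n=m=1$, $A=\alpha\delta$ and $B=\sqrt{\alpha\beta}/L$. As $\delta\to0$, the matrix $X$ tends to a skew-symmetric matrix with eigenvalues $\pm iL$. So $T$ tends to a multiple of a rotation through the angle $\arctan L$, and

$$\frac{\|r_1\|}{\|r_0\|}\to\frac L{\sqrt{1+L^2}}.$$

The choice $y=1/L$ in (1.3) gives $\limsup E_1\le L/(1+\sqrt{1+L^2})$. The quotient of these two values tends to $2$ as $L\to0$.

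**Example 4.2** The logarithm in Theorem 3.1 is of the optimal order. Let $N=k+1$ and all $\lambda_j=1/2$, so that $E_k=1$. In the variable $\zeta=1-2\lambda$, problem (3.1) asks for the least maximum norm of a function whose first $k+1$ Taylor coefficients sum to $1$.

By Landau's theorem [24], the largest modulus of this sum over the unit ball of $H^\infty$ is $\sum_{j=0}^k16^{-j}\binom{2j}j^2$, and a rational function attains it. Therefore

$$W_k(\Lambda)=\Big(\sum_{j=0}^k16^{-j}\binom{2j}j^2\Big)^{-1}\sim\frac\pi{\log k}.$$

The extremal matrix $T_0$ is here a multiple of a Jordan block, the case studied in [18].

**Example 4.3** In Lemma 3.1, the smallest eigenvalue of $A$ tends to zero. A one-point spectrum near $1$ can also coexist with slow convergence when all four quantities used in [1] are controlled independently of the dimension. These are the extreme eigenvalues of $A$ and the extreme nonzero singular values of $B$. We use the familiar nonnormality of bidiagonal Toeplitz matrices; compare [10].

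Fix $\eta>0$ and $\mu\ge\eta/\alpha$, and put $\tau=\mu-\eta/(2\alpha)$. Let $S$ be the lower shift matrix of order $r$, and let $H=\mu I-\tau S$. Take

$$A=\alpha\begin{bmatrix}H+H^T&0\\0&\mu\end{bmatrix},\qquad B=-\sqrt{\alpha\beta}\begin{bmatrix}H&0\\0&0\end{bmatrix}.$$

Then $r<m=n$ and $\eta I\preceq A\preceq4\alpha\mu I$. The singular values of $H$ lie in $[\eta/(2\alpha),2\mu]$. Apart from a decoupled entry $\mu$, the matrix $M$ is

$$\begin{bmatrix}H+H^T&-H^T\\H&0\end{bmatrix}.$$

Its characteristic polynomial is $\det((zI-H^T)(zI-H))=(z-\mu)^{2r}$. So the only nonzero eigenvalue of $\mathcal P_{SS}^{-1}\mathcal A$ is $\mu/(1+\mu)$.

This matrix maps $(u,u)$ to $(Hu,Hu)$. On such vectors $T$ acts as $\psi(S)$, where $\psi(\zeta)=(\mu-\tau\zeta)/(1+\mu-\tau\zeta)$. With $\theta=\tau/(1+\mu)$, the function $\psi$ is an affine function of $b(\zeta)=(\zeta-\theta)/(1-\theta\zeta)$. It vanishes where $b=1/\kappa$, with

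$$\kappa=\frac\tau{\mu+\mu^2-\tau^2}<1.$$

Choose $r_0=(u,u)$ with $u=(1,\theta,\dots,\theta^{r-1})^T$. The vector $b(S)^ju$ consists of the first $r$ Taylor coefficients of $b^j/(1-\theta\zeta)$. These functions are orthogonal in $H^2$ and have equal norms. Hence, for each fixed $k$,

$$\lim_{r\to\infty}\frac{\|r_k\|}{\|r_0\|}=\Big(\sum_{j=0}^k\kappa^{-2j}\Big)^{-1/2}\ge\sqrt{1-\kappa^2}\,\kappa^k.$$

As $\mu\to\infty$, the single nonzero eigenvalue tends to $1$, while $\kappa\to\alpha/(\alpha+\eta)$. This limit is the square of the radius in [1, Theorem 2.2] for $\eta_n=\eta$.

## 5 Conclusion

For the shift-splitting preconditioner, the nonzero eigenvalues with their multiplicities bound the relative GMRES residual, in the norm defined by the shifts, by $2E_k(\Lambda)$. For a real spectrum and $k<N$, no bound based on the eigenvalues alone can improve on this by more than a factor $O(\log2k)$. When $\sum_j|1/\lambda_j-1|\le D$, the worst-case number of iterations is asymptotic to $D$ for the tolerances covered by Theorem 3.2.

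These are worst-case statements, and a particular discretized problem may converge much faster. Theorem 3.3 shows that proving a dimension-independent rate then requires more than an inclusion region. For an individual spectrum with nonreal points, Lemma 3.1 gives the worst case implicitly, but we have not determined how close it is to $E_k(\Lambda)$.
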